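\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{D}}

\begin{document}

\title{\Large\bf Discrete Orthogonal Ensembles on Finite Lattices and the
Limits of the Rank One Formula for Vicious Walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The end points of vicious walkers form a discrete $\beta=1$ ensemble. Nagao and
Forrester wrote its $N$-particle kernel as the $(N-1)$-particle kernel of a
$\beta=2$ ensemble plus a term of rank one. We determine how far this formula
extends. Take any $L+1\ge 6$ real sites and any two positive weights. If the
formula holds for four consecutive $N$ between $2$ and $L$, then the sites form
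an Askey--Wilson lattice and the weights belong to one explicit family of
$q$-Racah type. For this family the formula holds for every $N$, and we find the
skew orthogonal polynomials. For an arbitrary positive weight on
$\{0,\dots,L\}$, we bound the rank of the correction from below in terms of the
least degree $d$ of a Pearson equation for the weight. When $N$ and $L-N$ are at
least $2d+2$, no Christoffel--Darboux kernel leaves a correction of rank less
than $(d-3)/2$, and this is sharp up to an additive constant. For the discrete
Gaussian weight the rank grows linearly in $\min(N,L-N)$.
\end{abstract}

\section{Introduction}

Fisher's vicious walkers \cite{F} give one of the simplest lattice analogues of
the Gaussian orthogonal ensemble. Their correlation functions were found by
Nagao and Forrester \cite{NF}, whose solution rests on a very short relation
between a $\beta=1$ kernel and a $\beta=2$ kernel. On the real line such
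relations are known for the Hermite, Laguerre and Jacobi weights \cite{AFNV}.
Widom \cite{W} showed more generally that the two kernels differ by an operator
of bounded rank when the weight has a rational logarithmic derivative.

Let us fix sites $x_0<x_1<\cdots<x_L$ and two positive functions $u$ and $w$ on
them. The discrete orthogonal ($\beta=1$) and unitary ($\beta=2$) ensembles give
a set of $N$ sites $y_1,\dots,y_N$ the weights
\begin{equation}\label{ens}
\prod_{j}u(y_j)\prod_{j<l}|y_j-y_l|
\qquad\text{and}\qquad
\prod_{j}w(y_j)\prod_{j<l}(y_j-y_l)^2 .
\end{equation}
Suppose that $N$ lock step walkers start from neighbouring positions and take
$M$ steps. After a linear change of variable their end points follow the first
law, with $x_i=i$, $L=M+N-1$ and $u(x)=\binom{L}{x}$.

Let $C_n$ be the monic orthogonal polynomials for $w$, with squared norms $h_n$,
and put $b=w/u$. The correlation functions of the second ensemble are
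determinants of the kernel
\begin{equation}\label{K}
K_N(x,y)=b(x)u(y)\sum_{n=0}^{N-1}\frac{C_n(x)C_n(y)}{h_n}.
\end{equation}
This is the usual symmetric kernel conjugated by $\sqrt{w}/u$. The correlation
functions of the first ensemble are quaternion determinants. We denote by
$S_N(x,y)$ the diagonal entry of their $2\times2$ kernel; it is recalled in
\S 2. For the walkers, with $w=u^2$ and $N$ even, eq.~(3.30) of \cite{NF} has
the form
\begin{equation}\label{one}
S_N=K_{N-1}+(\text{a kernel of rank one}).
\end{equation}
It is derived from an expansion of the skew orthogonal polynomials in at most
two symmetric Hahn polynomials.

Few other discrete cases have been solved. The list in \cite[Table 1]{BS}
contains, besides the walkers, the constant weight \cite{N} and the geometric
weight \cite{FNR}. Borodin and Strahov \cite{BS} proved a discrete version of
Widom's theorem, and Li, Shen, Yu and Forrester \cite{LSYF} obtained rank one
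formulas on exponential lattices. In both works successive particles must lie on
alternate sublattices, so their ensembles differ from \eqref{ens}. These results
give sufficient conditions and upper bounds on the rank. The closest converse
known to us is the characterization of the continuous classical weights by
superposition and decimation identities \cite{FR}. We know of no classification
or lower bound for \eqref{ens}.

Our aim is to supply both. In \S 2 we express the relevant ranks as dimensions
of spaces of polynomials. In \S 3 we find, for $L\ge5$, all sites and positive
weights for which \eqref{one} holds at four consecutive values of $N$ in
$[2,L]$. The sites form an Askey--Wilson lattice, which determines both weights
up to constant factors. This gives a two parameter extension of the formulas of
\cite{NF}. It also shows that on equally spaced sites the walkers are the only
example. In \S 4 we treat an arbitrary positive weight on $\{0,\dots,L\}$. We
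compute the rank of $S_N-K_N$ to within one when $w=u^2$, and prove lower bounds
which hold for every $w$.

\section{Correlation Kernels}

Let us first recall the definition of $S_N$ from \cite[\S\S 3.3, 3.4]{NF}; it
makes sense for any sites and any positive $u$. Put
\[
(\epsilon f)(x)=\frac12\sum_y\sgn(x-y)f(y),\qquad
\langle f,g\rangle=\sum_y \epsilon(uf)(y)\,u(y)g(y).
\]
The monic skew orthogonal polynomials $R_n$ satisfy
$\langle R_{2m},R_{2m+1}\rangle=-\langle R_{2m+1},R_{2m}\rangle=r_m$, and all
their other skew products vanish. With $\Phi_n=\epsilon(uR_n)$ and $N$ even,
\begin{equation}\label{S}
S_N(x,y)=u(y)\sum_{m=0}^{\lfloor N/2\rfloor-1}\frac{1}{r_m}
\bigl[\Phi_{2m}(x)R_{2m+1}(y)-\Phi_{2m+1}(x)R_{2m}(y)\bigr].
\end{equation}
For $N$ odd, put $s_n=\sum uR_n$, replace $R_n$ by $R_n-(s_n/s_{N-1})R_{N-1}$ in
\eqref{S} and in $\Phi_n$, and add the term $u(y)R_{N-1}(y)/s_{N-1}$. By de
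Bruijn's formula \cite{dB}, the partition function is a nonzero multiple of
$r_0\cdots r_{\lfloor N/2\rfloor-1}$, with an extra factor $s_{N-1}$ for $N$
odd. It is positive, so $S_N$ is well defined for $1\le N\le L+1$.

We shall work with functions on the bonds of the lattice. A \emph{bond function}
is a sequence $G=(G_{-1},G_0,\dots,G_L)$, where $G_{i-1}$ and $G_i$ lie to the
left and right of the site $x_i$. We call it \emph{pinned} if $G_{-1}=G_L=0$.
Its average and difference are the functions on the sites
\[
(AG)(x_i)=\tfrac12(G_i+G_{i-1}),\qquad (\nabla G)(x_i)=G_i-G_{i-1}.
\]
They obey the product rules
\begin{equation}\label{prod}
\nabla(GH)=AG\,\nabla H+\nabla G\,AH,\qquad
A(GH)=AG\,AH+\tfrac14\nabla G\,\nabla H,
\end{equation}
and the summation rules
\begin{equation}\label{sum}
\sum_i(\nabla G)(x_i)=G_L-G_{-1},\qquad
2\sum_i(-1)^i(AG)(x_i)=G_{-1}+(-1)^LG_L .
\end{equation}

Let $\Pol_n$ be the space of polynomials of degree less than $n$, and let
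$V_n=u\Pol_n$. If $AG=0$ and $G\neq0$, then $G_i=c(-1)^i$, and $\nabla G/u$
changes sign $L$ times. Hence
\begin{equation}\label{inj}
\text{$A$ is injective on pinned functions, and on $\{G:\nabla G\in V_L\}$.}
\end{equation}
Now define
\begin{equation}\label{FN}
F_N=\{AG:\ \nabla G\in V_N,\ G_L=(-1)^{N+1}G_{-1}\}.
\end{equation}
For $N$ even, $F_N=\epsilon V_N$. For $N$ odd, $F_N$ is spanned by the constants
and the functions $\epsilon v$ with $v\in V_N$ and $\sum v=0$. So $S_N(x,y)$
lies in $F_N$ as a function of $x$, and in $V_N$ as a function of $y$. Skew
orthogonality gives $\sum_x v(x)S_N(x,y)=v(y)$ for $v\in V_N$. Therefore
$\dim F_N=N$, and for any basis $(v_j)$ of $V_N$,
\begin{equation}\label{dual}
S_N(x,y)=\sum_{j=0}^{N-1}v_j^*(x)v_j(y),
\end{equation}
where $(v_j^*)$ is the basis of $F_N$ with $\sum v_j^*v_l=\delta_{jl}$. In other
words, $S_N$ is the projection onto $F_N$ along $V_N^\perp$.

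For any kernel $K$ we write $\kappa(K)$ for the rank of $(x-y)K(x,y)$. This is
the least number of terms in a formula $K(x,y)=\sum_jf_j(x)g_j(y)/(x-y)$ of
integrable type \cite{IIKS}. The Christoffel--Darboux formula gives
$\kappa(K_N)\le2$.

\begin{lemma}\label{L1}
Let $1\le N\le L+1$.
\begin{enumerate}
\item[(i)] $\rank(S_N-K_N)=N-\dim(F_N\cap b\Pol_N)$.
\item[(ii)] For $N\ge2$, formula \eqref{one} holds if and only if
$b\Pol_{N-1}\subset F_N$.
\item[(iii)] For $N\le L$, $\kappa(S_N)=N+1-\dim\{f\in F_N: xf\in F_N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $v_j=uC_j$ in \eqref{dual}. Then $K_N=\sum k_j(x)v_j(y)$, where the
functions $k_j=bC_j/h_j$ form the basis of $b\Pol_N$ dual to $(v_j)$. An element
of $F_N\cap b\Pol_N$ has the same coordinates in the bases $(v_j^*)$ and
$(k_j)$. So this intersection is isomorphic to the space of linear relations
among the $v_j^*-k_j$, which gives (i).

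The rank of $S_N-K_{N-1}$ is the dimension of the span of $v_{N-1}^*$ and the
functions $v_j^*-k_j$, $j\le N-2$. The latter are orthogonal to $V_N$, and
$v_{N-1}^*$ is not. So the rank is one exactly when $k_j=v_j^*$ for $j\le N-2$,
which gives (ii).

Let $X$ be multiplication by $x$ and $S=S_N$. In
$XS-SX=(1-S)XS-SX(1-S)$ the two terms are the off-diagonal blocks for the
decomposition $F_N\oplus V_N^\perp$, so their ranks add. The first has rank
$N-\dim\{f\in F_N:xf\in F_N\}$. The transpose of the second has rank
$\dim(V_N+xV_N)-N=1$.
\end{proof}

\section{Rank One Formulas}

In this section we classify the ensembles which satisfy \eqref{one}. Put
$\omega_i=\prod_{j\ne i}|x_i-x_j|$.

\begin{theorem}\label{T1}
Let $L\ge5$, and let $u,w$ be positive weights on real sites
$x_0<\dots<x_L$. The following are equivalent.
\begin{enumerate}
\item[(a)] Formula \eqref{one} holds for four consecutive values of $N$ in the
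range $2\le N\le L$.
\item[(b)] Formula \eqref{one} holds for all $2\le N\le L+1$.
\item[(c)] There are constants $\mu,\nu$ such that
\begin{equation}\label{AW}
x_{i+1}+x_{i-1}=\mu x_i+\nu\qquad(1\le i\le L-1).
\end{equation}
When $x_{-1}$ and $x_{L+1}$ are defined by the same relation, the numbers
$a_i=x_{i+1}-x_{i-1}$ are positive for $0\le i\le L$, and up to constant factors
\begin{equation}\label{weights}
u(x_i)=\frac{1}{a_i\,\omega_i},\qquad w(x_i)=\frac{1}{a_i\,\omega_i^2}.
\end{equation}
\end{enumerate}
For the weights \eqref{weights}, write $\mu=2\cosh\theta$ with $\theta$ real or
imaginary, and put
\[
\tau_n=\frac{\tanh\bigl((L-n)\theta/2\bigr)}{4\sinh\theta},
\]
read as $(L-n)/8$ when $\theta=0$. Then the skew orthogonal polynomials of
degree at most $L$ can be taken to be
\begin{equation}\label{skew}
R_{2m}=C_{2m},\qquad
R_{2m+1}=C_{2m+1}-\frac{\tau_{2m}h_{2m}}{\tau_{2m-1}h_{2m-1}}\,C_{2m-1},
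\end{equation}
with $R_1=C_1$, and $r_m=\tau_{2m}h_{2m}$.
\end{theorem}

For $x_i=i$ we have $a_i=2$ and $\omega_i=i!\,(L-i)!$. Then \eqref{weights}
gives the weights of the walkers, and \eqref{skew} is eq.~(3.15) of \cite{NF}.

\subsection{A Degree Raising Operator}

The continuous theory of \cite{AFNV} uses a skew symmetric differential operator
which raises the degree by one. We need a counterpart of it, although ours is
not a local operator. For $k\le L-1$, let us call the pair $(u,b)$
\emph{$k$-admissible} if for each polynomial $f$ of degree at most $k$ there are
a pinned bond function $G^f$ and a polynomial $Bf$ such that
\begin{equation}\label{adm}
AG^f=bf,\qquad \nabla G^f=u\,Bf,\qquad \deg Bf\le\deg f+1 .
\end{equation}
By \eqref{inj}, $G^f$ and $Bf$ are unique and depend linearly on $f$.

\begin{lemma}\label{L2}
Let $(u,b)$ be $k$-admissible, and let $f,g$ have degree at most $k$.
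\begin{enumerate}
\item[(i)] $uBf=2bf$ at $x_0$, and $uBf=-2bf$ at $x_L$.
\item[(ii)] $w(fBg+gBf)=\nabla(G^fG^g)$. In particular
$\sum w(fBg+gBf)=0$.
\item[(iii)] Delete $j\le k$ sites from the two ends of the lattice. Let $\pi$
be a polynomial of degree $j$ which vanishes at the deleted sites and is
positive at the others. Then $(\pi u,\pi b)$ is $(k-j)$-admissible on the
remaining sites, with operator $\pi^{-1}B\pi$.
\item[(iv)] $Bx^n=\lambda_nx^{n+1}+\cdots$ with $\lambda_n<0$, for $n\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $G^f_{-1}=G^f_L=0$, and (ii) from \eqref{prod} and
\eqref{sum}. For (iii), let $\deg f\le k-j$. Since $AG^{\pi f}$ vanishes at the
deleted sites, we see by moving inwards from the ends that $G^{\pi f}$ vanishes
on every bond adjacent to them. So it is pinned on the smaller lattice, and
$B(\pi f)$ is divisible by $\pi$. For (iv), note from (i) that $B1$ is positive
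at $x_0$ and negative at $x_L$, so that $\lambda_0<0$. The general case follows
by deleting $n$ sites and applying (iii).
\end{proof}

\subsection{Skew Orthogonal Polynomials}

Here we assume (c), with constant factors equal to one, and prove (b) and
\eqref{skew}. Thus $b(x_i)=1/\omega_i$.

Consider the bond function $t_i=x_i+x_{i+1}$, for which $\nabla t=a>0$. By
\eqref{AW}, the quantity $x_{i+1}x_{i-1}-x_i^2+\nu x_i$ is a constant $E$ for
$0\le i\le L$. Hence
\[
t_{i-1}+t_i=(\mu+2)x_i+\nu,\qquad t_{i-1}t_i=(\mu+2)x_i^2+E .
\]
It follows that $A(t^j)$ and $\nabla(t^j)/a$ are polynomials in $x$ of degrees
at most $j$ and $j-1$. This is the standard property of Askey--Wilson lattices
\cite{Mag}. The coefficients of $x^j$ and $x^{j-1}$ are found by replacing $t_i$
and $t_{i-1}$ by $(1+e^{\pm\theta})x$. They are
\begin{equation}\label{lead}
\Bigl(2\cosh\frac\theta2\Bigr)^{j}\cosh\frac{j\theta}{2}
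\qquad\text{and}\qquad
\Bigl(2\cosh\frac\theta2\Bigr)^{j}\,\frac{\sinh(j\theta/2)}{\sinh\theta}.
\end{equation}
The $L+2$ values of $t$ are distinct, so the functions $\nabla(t^j)$,
$1\le j\le L+1$, are linearly independent. The second coefficient in
\eqref{lead} is therefore nonzero for these $j$.

We shall use the Lagrange interpolation identity
\begin{equation}\label{lag}
\sum_i\frac{(-1)^i f(x_i)}{\omega_i}
=(-1)^L\times(\text{coefficient of $x^L$ in $f$}),\qquad \deg f\le L .
\end{equation}
Let $f$ be monic of degree $n\le L-1$, and solve $AG=bf$ starting from
$G_{-1}=0$. By \eqref{sum} and \eqref{lag}, $G$ is pinned. Let $Bf$ be the
polynomial of degree at most $L$ which interpolates $\nabla G/u$. Since $Gt^j$
is also pinned, \eqref{sum} and \eqref{prod} give
\begin{equation}\label{pair}
\sum_i\frac{(-1)^i}{\omega_i}
\Bigl[f\,A(t^j)+\frac14\,Bf\,\frac{\nabla(t^j)}{a}\Bigr](x_i)=0 .
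\end{equation}
For $j=1,2,\dots,L-n-1$ the first term contributes nothing, and \eqref{pair}
shows in turn that the coefficients of $x^L,x^{L-1},\dots,x^{n+2}$ in $Bf$
vanish. So $(u,b)$ is $(L-1)$-admissible. A pinned function satisfies the
boundary condition in \eqref{FN} for both parities of $N$, so
Lemma~\ref{L1}(ii) gives (b). The choice $j=L-n$ in \eqref{pair}, together with
\eqref{lead}, gives $\lambda_n=-1/\tau_n$. By Lemma~\ref{L2}(iv), $\tau_n$ is
finite and positive for $n\le L-1$.

By Lemma~\ref{L2}(ii), $B$ is skew symmetric for the weight $w$. Hence
\begin{equation}\label{tri}
BC_n=\lambda_nC_{n+1}-\lambda_{n-1}\frac{h_n}{h_{n-1}}C_{n-1}
\qquad(0\le n\le L-1),
\end{equation}
where the last term is absent for $n=0$. Moreover $\epsilon\nabla G=AG$ for
pinned $G$, so that
\begin{equation}\label{link}
\langle Bf,g\rangle=\sum wfg .
\end{equation}
The odd polynomials in \eqref{skew} are $R_{2m+1}=BC_{2m}/\lambda_{2m}$.
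Equation \eqref{link} then gives $\langle R_{2m+1},R_{2n+1}\rangle=0$ and
$\langle C_{2n},R_{2m+1}\rangle=\tau_{2m}h_{2m}\delta_{mn}$. Finally,
\eqref{tri} expresses $C_{2m}$ as a linear combination of
$1,BC_1,BC_3,\dots,BC_{2m-1}$, and by \eqref{link} each $BC_{2j-1}$ is skew
orthogonal to every $C_{2n}$. Applying this to both arguments, we find that
$\langle C_{2m},C_{2n}\rangle$ is a multiple of $\langle1,1\rangle=0$. This
proves \eqref{skew}.

\subsection{The Case of Small $N$}

We turn to the converse. Its main step uses only polynomials $f$ of degree at
most two, which corresponds to assuming \eqref{one} for $N=2,3,4,5$.

\begin{lemma}\label{L3}
If $L\ge3$ and $(u,b)$ is $2$-admissible, then condition (c) of
Theorem~\ref{T1} holds.
\end{lemma}

\begin{proof}
\emph{Step 1: a quadratic relation.} We count products of the functions $G^f$,
as in Castelnuovo's lemma on rational normal curves \cite{GH}. Put
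$Y(f,g)=fBg+gBf$. By Lemma~\ref{L2}(iv), the polynomials $Y(1,1)$, $Y(1,x)$,
$Y(1,x^2)$ and $Y(x,x)$ have degrees exactly $1,2,3$ and $3$. By
Lemma~\ref{L2}(ii) they lie in the three dimensional space
$\{Y\in\Pol_4:\sum wY=0\}$. Hence $Y(x,x)=Y(1,f_2)$ for some quadratic $f_2$.
Using Lemma~\ref{L2}(ii) again, and the fact that all these bond functions are
pinned, we obtain
\[
(G^x)^2=G^1\,G^{f_2}.
\]
Put $f_0=1$, $f_1=x$, $p_k=Bf_k$ and $G=G^1$. The linear function $p_0$ is
positive at $x_0$ and negative at $x_L$. So $G$ first rises from zero and then
falls to zero, and $G_i>0$ for $0\le i\le L-1$. On these bonds define
$t_i=G^x_i/G_i$. Then
\begin{equation}\label{Gt}
A(Gt^k)=bf_k,\qquad \nabla(Gt^k)=up_k\qquad(k=0,1,2),
\end{equation}
whatever values are later given to $t_{-1}$ and $t_L$.

\emph{Step 2: a conic.} The polynomial $\Omega_{jk}=f_jp_k-f_kp_j$ has degree at
most $j+k+1$. By Lemma~\ref{L2}(i) it vanishes at $x_0$ and $x_L$. From
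\eqref{Gt},
\[
w(x_i)\Omega_{01}(x_i)=G_{i-1}G_i\,(t_i-t_{i-1})\qquad(1\le i\le L-1).
\]
If $\Omega_{01}$ were zero, $t$ would be constant and $f_1$ would be
proportional to $f_0$. So $\Omega_{01}$ is a nonzero multiple of
$(x-x_0)(x-x_L)$, and the sequence $t_0,\dots,t_{L-1}$ is strictly monotone. The
quotients
\[
e_1=\Omega_{02}/\Omega_{01},\qquad e_2=\Omega_{12}/\Omega_{01}
\]
are polynomials of degrees at most $1$ and $2$, and $f_2-e_1f_1+e_2f_0=0$
identically.

At an interior site, \eqref{Gt} shows that both sequences $f_k(x_i)$ and
$p_k(x_i)$ satisfy the recurrence with characteristic roots $t_{i-1}$ and $t_i$.
Substituting this recurrence into $\Omega_{02}$ and $\Omega_{12}$ gives
\begin{equation}\label{roots}
e_1(x_i)=t_{i-1}+t_i,\qquad e_2(x_i)=t_{i-1}t_i .
\end{equation}
Put $\Psi(x,t)=t^2-e_1(x)t+e_2(x)$. At the left end $f_k(x_0)=t_0^k$, so $t_0$
is a root of $\Psi(x_0,\cdot)$. We define $t_{-1}$ to be the other root. In the
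same way $t_{L-1}$ is a root of $\Psi(x_L,\cdot)$, and we call the other root
$t_L$. Then \eqref{roots} holds at all sites.

\emph{Step 3: the sites.} For $0\le i\le L-1$, both $x_i$ and $x_{i+1}$ are
roots of $\Psi(\cdot,t_i)$. If $\deg e_2<2$, then $\Psi(\cdot,t)$ would vanish
identically for at least three values of $t$. This is impossible, since $\Psi$
is a monic quadratic in $t$. So $\deg e_2=2$, and taking the sum of the roots
gives
\[
x_i+x_{i+1}=c_1t_i+c_2
\]
with constants $c_1\neq0$ and $c_2$. We use this formula at $i=-1$ and $i=L$ to
define $x_{-1}$ and $x_{L+1}$. The first equation of \eqref{roots} now gives
\eqref{AW} for $0\le i\le L$, and $a=c_1\nabla t$.

\emph{Step 4: the function $b$.} By \eqref{roots}, the functions
$f_k=A(Gt^k)/b$ satisfy $f_{k+1}=e_1f_k-e_2f_{k-1}$ for all $k\ge1$. So $f_k$ is
a polynomial of degree at most $k$. The pinned functions $Gt^k$,
$0\le k\le L-1$, are linearly independent, and hence $f_0,\dots,f_{L-1}$ span
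$\Pol_L$ by \eqref{inj}. By \eqref{sum}, $\sum(-1)^ib(x_i)f(x_i)=0$ for every
$f\in\Pol_L$. Comparison with \eqref{lag} shows that $b(x_i)$ is proportional to
$1/\omega_i$.

\emph{Step 5: the function $u$.} Put $Q=p_1-e_1p_0/2$. The product rules
\eqref{prod}, applied to $Gt$, give
\begin{equation}\label{two}
b\,\nabla t=uQ,\qquad up_0\nabla t=(4x-2e_1)\,b .
\end{equation}
Since $(\nabla t)^2=e_1^2-4e_2$, we obtain $(e_1^2-4e_2)p_0=(4x-2e_1)Q$ at every
site. Both sides have degree at most three, so this is an identity. The zero $z$
of $p_0$ lies strictly between $x_0$ and $x_L$, and
$Q(z)=\Omega_{01}(z)\ne0$. Hence $4x-2e_1=cp_0$ and $e_1^2-4e_2=cQ$ for a
constant $c$. Now \eqref{two} implies
\[
\nabla t\,(u\nabla t-cb)=0,\qquad p_0\,(u\nabla t-cb)=0 .
\]
We know that $\nabla t\neq0$ at interior sites and that $p_0\ne0$ at the two
ends. So $ua=cc_1b$ at every site. The interior sites show that $cc_1>0$, and
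hence $a>0$ everywhere. Together with Step 4 and $w=ub$, this gives
\eqref{weights}.
\end{proof}

\subsection{The Case of General $N$}

Since (b) implies (a) when $L\ge5$, it remains to deduce (c) from (a). Suppose
that \eqref{one} holds for $N=k+2,\dots,k+5$, where $k\ge0$ and $k+5\le L$.

Let $N\in\{k+2,k+3,k+4\}$ and $f\in\Pol_{N-1}$. By Lemma~\ref{L1}(ii), $bf$ lies
in both $F_N$ and $F_{N+1}$. The two bond functions given by \eqref{FN} coincide
by \eqref{inj}. They satisfy boundary conditions of opposite signs, and so they
are pinned. Thus \eqref{adm} holds for all $f$ of degree $k$, $k+1$ or $k+2$.

These are the only degrees needed in the proof of Lemma~\ref{L2}(iii) when $k$
sites are deleted. So $(\pi u,\pi b)$ is $2$-admissible on each block of
$L-k+1\ge6$ consecutive sites, and Lemma~\ref{L3} applies to each block. Two
successive blocks share at least three of the equations \eqref{AW}. Hence $\mu$
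and $\nu$ are the same for all blocks, \eqref{AW} holds on the whole lattice,
and the numbers $a_i$ of a block are those of the whole lattice. The product
$\prod_{j\ne i}|x_i-x_j|$ over a block, multiplied by $\pi(x_i)$, is
proportional to $\omega_i$. So \eqref{weights} holds on each block up to
constant factors, and these factors agree on the overlaps. This completes the
proof of Theorem~\ref{T1}. \qed

\medskip
Let us identify the resulting ensembles. Up to an affine map, the generic
solution of \eqref{AW} is $x_i=q^{-i}+cq^i$, where $q=e^{-\theta}$. Linear and
quadratic lattices are limiting cases. From
$x_i-x_j=(q^{-i}-q^{-j})(1-cq^{i+j})$ we find
\begin{equation}
w(x_i)\ \propto\ (1-cq^{2i})\,q^{(2L+1)i}
\left[\frac{(q^{-L};q)_i\,(c;q)_i}{(q;q)_i\,(cq^{L+1};q)_i}\right]^2 .
\end{equation}
So the $C_n$ are the $q$-Racah polynomials with parameters
$(\alpha,\beta,\gamma,\delta)=(q^{-L-1},q^{-L-1},c/q,1)$ in the notation of
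\cite{KS}. The $\beta=1$ ensemble is simplest in terms of its empty sites. If
$\Delta$ is the absolute Vandermonde product, then
$\Delta(I)/\prod_{i\in I}\omega_i$ is a constant multiple of $\Delta(I^c)$. The
empty sites therefore form the orthogonal ensemble with weight
$x_{i+1}-x_{i-1}$.

\section{Lower Bounds}

From now on the sites are $0,1,\dots,L$, and $u$ is any positive weight.
Consider the pairs of polynomials $(\varphi,\psi)$ which satisfy the Pearson
equation
\begin{equation}\label{pearson}
u(x+1)\psi(x)=u(x)\varphi(x)\qquad(x=0,1,\dots,L-1).
\end{equation}
The degree of a pair is the larger of its two degrees. Let $d$ be the least
degree of a nonzero solution, and put
\[
d_N=\min(N,\ L-N,\ d).
\]

The solutions of \eqref{pearson} form a module $\Mod$ over $\mathbb{R}[x]$. Let
$\Mod_n$ consist of those of degree less than $n$. Then
\begin{equation}\label{dimM}
\dim\Mod_n=\max(0,\ n-d,\ 2n-L).
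\end{equation}
This is a standard fact about minimal bases \cite{Fo}, and the proof is short.
Take a solution $\mathbf{e}$ of degree $d$, and a solution $\mathbf{e}'$ of
least degree $d'$ outside $\mathbb{R}[x]\mathbf{e}$. Their leading coefficient
vectors are independent, since otherwise $d'$ could be lowered. By successive
reduction they form a basis of $\Mod$, and
$\dim\Mod_n=\max(0,n-d)+\max(0,n-d')$. For large $n$ the $L$ conditions
\eqref{pearson} are independent, so $d+d'=L$. This proves \eqref{dimM}, and also
shows that $d\le L/2$.

\subsection{The Case $w=u^2$}

We begin with the choice of $w$ made in \cite{NF}.

\begin{theorem}\label{T2}
Let $u$ be positive on $\{0,\dots,L\}$, let $w=u^2$, and let $1\le N\le L$. Then
\[
d_N\le\rank(S_N-K_N)\le d_N+1 .
\]
If $d+2\le N\le L-d$, the solution $(\varphi,\psi)$ of \eqref{pearson} of degree
$d$ is unique up to a factor. The rank is then $d$ if $\varphi(L)=\psi(-1)=0$,
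and $d+1$ otherwise.
\end{theorem}

\begin{proof}
Here $b=u$. Both $AG$ and $\nabla G$ lie in $V_N$ if and only if
\[
G_x=u(x)\varphi(x),\qquad G_{x-1}=u(x)\psi(x-1)\qquad(0\le x\le L)
\]
for some $\varphi,\psi\in\Pol_N$. These two expressions are compatible exactly
when \eqref{pearson} holds. By \eqref{FN} and \eqref{inj}, $F_N\cap V_N$ is
therefore isomorphic to the subspace of $\Mod_N$ on which
\begin{equation}\label{bc}
u(L)\varphi(L)+(-1)^Nu(0)\psi(-1)=0 .
\end{equation}
By \eqref{dimM}, $N-\dim\Mod_N=d_N$. The first assertion now follows from
Lemma~\ref{L1}(i).

If $d+2\le N\le L-d$, then $\Mod_N=\Pol_{N-d}\,\mathbf{e}$, and the values at
$L$ and $-1$ of a polynomial in $\Pol_{N-d}$ can be chosen independently. So
\eqref{bc} holds on all of $\Mod_N$ exactly when both of its terms vanish for
$\mathbf{e}$.
\end{proof}

For example, fix a single $N$ with $3\le N\le L-2$ and take $w=u^2$. Then
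$S_N-K_N$ has rank one if and only if $u$ is proportional to $c^x$ or to
$c^x\binom{L}{x}$ with $c>0$. The second weight describes walkers with a drift.
Note that the kernel subtracted here is $K_N$, which makes this property weaker
than \eqref{one}.

\subsection{The Case of General $w$}

In the continuous Laguerre and Jacobi cases, the rank one formula uses a weight
$w$ different from $u^2$ \cite{AFNV}. We should therefore ask whether another
choice of $w$ can avoid the lower bound of Theorem~\ref{T2}. The next theorem
covers every kernel $K$ with $\kappa(K)\le2$. This includes the $\beta=2$ kernel
of any weight, with any number of particles and any diagonal conjugation.

\begin{theorem}\label{T3}
Let $u$ be positive on $\{0,\dots,L\}$, let $1\le N\le L$, and let $K$ be any
kernel with $\kappa(K)\le2$.
\begin{enumerate}
\item[(i)] We have $\kappa(S_N)\ge(d_N-4)/2$ and $\rank(S_N-K)\ge(d_N-8)/4$.
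\item[(ii)] If $\min(N,L-N)\ge2d+2$, then
\[
\kappa(S_N)\ge d-1,\qquad \rank(S_N-K)\ge\frac{d-3}{2}.
\]
\item[(iii)] For every odd $d$ and every $L\ge2d$ there are positive weights $u$
and $w$, with this value of $d$, such that $\rank(S_N-K_N)\le(d+1)/2$ for all
$N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa=\kappa(S_N)$. The commutator of $X$ with a matrix of rank $r$ has
rank at most $2r$, so $\kappa\le2+2\rank(S_N-K)$. In (i) and (ii) it is thus
enough to bound $\kappa$. We may assume $N\le L-1$, since $d_L=0$.

\emph{A second order equation.} Let $\Sol$ be the space of $g\in\Pol_{N+1}$ for
which there is a $p\in\Pol_N$ with
\begin{equation}\label{second}
u(x+1)g(x+1)-u(x-1)g(x-1)=2u(x)p(x)\qquad(1\le x\le L-1).
\end{equation}
Since $N\le L-1$, $g$ determines $p$. We claim that
\begin{equation}\label{codim}
\text{$\Sol$ has codimension at most $\kappa$ in $\Pol_{N+1}$.}
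\end{equation}
Let the subscripts $\pm$ denote values at $x\pm1$. For any bond function $G$,
the functions $f=AG$ and $v=\nabla G$ satisfy
\begin{equation}\label{trap}
v_+-v_-=2(f_+-2f+f_-),\qquad v_++2v+v_-=2(f_+-f_-)
\end{equation}
at interior sites. Suppose that $f$ and $xf$ both lie in $F_N$. Write $f=AG$ and
$xf=A\tilde G$ as in \eqref{FN}, with $v=\nabla G=up$ and
$\tilde v=\nabla\tilde G=u\tilde p$. Put $g=\tilde p-xp$. Applying \eqref{trap}
to $G$ and $\tilde G$, we find
\begin{align*}
(ug)_+-(ug)_-&=(\tilde v_+-\tilde v_-)-x(v_+-v_-)-(v_++v_-)\\
&=2(f_+-f_-)-(v_++v_-)=2v .
\end{align*}
So $g\in\Sol$. The map $f\mapsto g$ is well defined and linear by \eqref{inj}.
If $g=0$, then $p=\tilde p=0$, so $f$ and $xf$ are both constant and $f=0$.
Thus the map is injective, and Lemma~\ref{L1}(iii) gives \eqref{codim}.

\emph{Proof of (i).} By \eqref{codim}, the polynomials $g\in\Pol_N$ with
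$g\in\Sol$ and $xg\in\Sol$ form a space of dimension at least $N-2\kappa$. Let
$p$ and $\hat p$ correspond to $g$ and $xg$ in \eqref{second}. Eliminating
$g(x-1)$ gives
\[
u(x+1)g(x+1)=u(x)\bigl[\hat p(x)-(x-1)p(x)\bigr]\qquad(1\le x\le L-1).
\]
After multiplication by $x$ this holds at $x=0$ as well. We obtain an element of
$\Mod_{N+2}$ with $\psi(x)=xg(x+1)$, and this element determines $g$. By
\eqref{dimM},
\[
N-2\kappa\le\max(0,\ N+2-d,\ 2N+4-L),
\]
and hence $2\kappa\ge d_N-4$.

\emph{Proof of (ii).} Let $(\varphi,\psi)$ be a solution of \eqref{pearson} of
degree $d$. Neither polynomial is zero, since $d<L$. The reflection
$x\mapsto L-x$ exchanges their roles and preserves $\dim\Sol$. So we may assume
that $\deg\varphi=d$ and $\deg\psi=d-\delta$ with $\delta\ge0$. Put
$\rho=\varphi/\psi$.

Multiplying \eqref{second} by $\psi(x)\varphi(x-1)/u(x)$ gives
\[
\varphi(x)\varphi(x-1)g(x+1)-\psi(x)\psi(x-1)g(x-1)=2\psi(x)\varphi(x-1)p(x).
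\]
This holds at $L-1$ points, and both sides have degree at most $N+2d\le L-2$.
It is therefore an identity, that is,
\begin{equation}\label{rat}
\rho(x)g(x+1)-\frac{g(x-1)}{\rho(x-1)}=2p(x).
\end{equation}
Comparing the growth of the two sides at infinity, we see that
$\deg g\le N-\delta$ for $g\in\Sol$.

To count the remaining conditions we work over $\mathbb{C}$. Let
\[
\mathcal{Q}=\bigl(\mathbb{C}(x)\oplus\mathbb{C}^{L-1}\bigr)/\mathbb{C}[x].
\]
Here $\mathbb{C}^{L-1}$ is the $\mathbb{C}[x]$-module of functions on
$\{1,\dots,L-1\}$, and the polynomials are embedded diagonally. The second
summand accounts for the sites at which $\varphi$ and $\psi$ both vanish. Define
linear maps $T_\pm:\mathbb{C}[x]\to\mathcal{Q}$ by
\[
T_+g=\Bigl[\rho(x)g(x+1),\ \frac{u_+g_+}{u}\Bigr],\qquad
T_-g=\Bigl[\frac{g(x-1)}{\rho(x-1)},\ \frac{u_-g_-}{u}\Bigr].
\]
By \eqref{second} and \eqref{rat}, $T_+-T_-$ vanishes on $\Sol$. By
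\eqref{pearson}, both $T_+$ and $T_-$ vanish on the multiples of
$\Lambda(x)=\varphi(x)\psi(x-1)$. Since $\deg\Lambda=2d-\delta\le N-\delta$, the
polynomials of degree at most $N-\delta$ represent every class of
$\mathbb{C}[x]/(\Lambda)$. Hence \eqref{codim} gives
\begin{equation}\label{k1}
\kappa\ge\delta+\rank(T_+-T_-).
\end{equation}

Next we show that subtracting $T_-$ cannot lower the rank of $T_+$. For any
polynomial $f$ we have $T_\pm(fg)=f(x\pm1)T_\pm g$. The finite dimensional
modules $\mathbb{C}[x]/(\Lambda)$ and
$\operatorname{im}T_++\operatorname{im}T_-$ split into generalized eigenspaces
of multiplication by $x$, and $T_\pm$ sends the one with eigenvalue $z$ into the
one with eigenvalue $z\mp1$. For $s>0$, let $\Gamma$ act on the generalized
eigenspace of $z$ as multiplication by $s^{\operatorname{Re}z}$. Then
\[
s\,\Gamma(T_+-T_-)\Gamma^{-1}=T_+-s^2T_- .
\]
So the rank of $T_+-s^2T_-$ does not depend on $s>0$. Letting $s\to0$, and using
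the lower semicontinuity of the rank, we get
\begin{equation}\label{k2}
\rank(T_+-T_-)\ge\rank T_+ .
\end{equation}

Finally, the kernel of $T_+$ is a nonzero ideal of $\mathbb{C}[x]$, invariant
under complex conjugation. Let $g_0$ be its monic generator, so that
$\rank T_+=\deg g_0$. Then $\eta(x)=\rho(x)g_0(x+1)$ is a real polynomial of
degree $\deg g_0+\delta$, and $u(x+1)g_0(x+1)=u(x)\eta(x)$ for $1\le x\le L-1$.
So $(x\eta(x),\,xg_0(x+1))$ is a nonzero solution of \eqref{pearson}, and
$\rank T_++\delta+1\ge d$. With \eqref{k1} and \eqref{k2}, this gives
$\kappa\ge d-1$.

\emph{Proof of (iii).} Write $d=2k+1$. Let $\alpha$ and $\gamma$ be monic
polynomials of degree $k$ whose $2k$ zeros are distinct points of $(-1,0)$, and
put
\[
u(x)=\binom{L}{x}\frac{\alpha(x)}{\gamma(x)},\qquad w(x)=\binom{L}{x}u(x).
\]
The fraction
\[
\frac{u(x+1)}{u(x)}
=\frac{(L-x)\,\alpha(x+1)\,\gamma(x)}{(x+1)\,\alpha(x)\,\gamma(x+1)}
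\]
is in lowest terms and has degree $2k+1$. A solution of \eqref{pearson} of lower
degree would give, on cross multiplication, an equation of degree at most
$4k+1<L$ holding at $L$ points. It would be an identity, which is impossible. So
$u$ has the required value of $d$.

Here $b(x)=\binom{L}{x}$, and the pair $(b,b)$ is $(L-1)$-admissible by \S 3.2.
Let $B$ be its operator. If $f\in\Pol_{N-1}$ and $\alpha$ divides $Bf$, then
$\nabla G^f=u\gamma Bf/\alpha$ lies in $V_N$, and so $bf\in F_N$. Divisibility
imposes at most $k$ linear conditions. Lemma~\ref{L1}(i) now gives
$\rank(S_N-K_N)\le k+1$.
\end{proof}

We end with two consequences. The first is a converse, for the ensembles
\eqref{ens}, to theorems of Widom's type. Let $u$ be positive on the nonnegative
integers, and restrict it to $\{0,\dots,L\}$ for each $L$. Then $S_N$ differs
from some kernel $K$ with $\kappa(K)\le2$ by a rank bounded uniformly in $N$ and
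$L$ if and only if one nonzero pair $(\varphi,\psi)$ satisfies \eqref{pearson}
for all $x\ge0$. Sufficiency follows from Theorem~\ref{T2}. For necessity, take
$N=\lfloor L/2\rfloor$ in Theorem~\ref{T3}(i). Then $d_N=d$, so $d<n$ for some
$n$ independent of $L$. The nonzero finite dimensional spaces $\Mod_n$ decrease
as $L$ grows, and so they have a common nonzero element.

The second concerns the most direct discretization of the Gaussian orthogonal
ensemble, $u(x)=e^{-c(x-L/2)^2}$ with $c>0$. Equation \eqref{pearson} says that
$\varphi(x)-c'e^{-2cx}\psi(x)$ has $L$ real zeros, for a constant $c'>0$. By
Rolle's theorem it has at most $2d+1$. Hence $d$ takes its largest possible
value $\lfloor L/2\rfloor$. The correction $S_N-K_N$ therefore has rank at least
$\min(N,L-N)$ for $w=u^2$, and at least $\frac14\min(N,L-N)-2$ for every $w$.
Thus the rank one formula depends on the exact binomial form of the weight, and
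is lost when the binomial is replaced by its Gaussian approximation.

These bounds concern exact ranks, and they leave room for approximate formulas
with small errors. We also leave open whether fewer than four values of $N$
suffice in Theorem~\ref{T1}, and what the classification is on infinite sets of
sites.

\end{document}
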